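# Efficiency with a majority of trend-followers: the mixed majority-minority game with many strategies and a strongly biased start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed majority-minority game with two strategies per agent, De Martino, Giardina and Mosetti found an efficient phase only when the fraction $f$ of trend-followers is below $1/2$, with a boundary described by a static max-min principle. We prove that neither conclusion extends to a large fixed number $S$ of random strategies. Let the number of information patterns per agent be $\alpha=2\rho\ln S$, and let the number $N$ of agents tend to infinity. We compute the max-min predictability for large $S$ and find that its efficient phase still ends at $f=1/2$. However, if all agents start with the same bias toward their first strategy, and the bias is large enough depending on $N$, the transition is at $\rho=(1-f)^2/f$ for every $0<f<1$. This holds for all times in the batch game, and on-line for times superlinear and subexponential in the bias. Conversely, for every $S\ge2$, no initial condition gives efficiency when $\rho>1/\ln(1/(1-f))$.

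## 1. Introduction

Minority games describe how adaptive traders remove predictable patterns from a market. Each trader holds a few fixed strategies and uses the one with the best record. When there are enough traders per pattern, the excess demand averages to zero on every pattern, and the market is called efficient. A basic question is how much imitation this mechanism can tolerate.

In the mixed game, a fraction $f$ of the agents are trend-followers, who reward strategies that agree with the majority. The others are fundamentalists, who reward those that disagree [1, 2]. De Martino, Giardina and Mosetti [1] analysed the two-strategy case with replicas and generating functionals. In their static theory, trend-followers maximize the predictability and fundamentalists minimize it. Both methods gave the same efficient phase, which disappears at $f=1/2$; see also the review [3]. The authors remark that the model extends to $S$ strategies, but do not pursue this.

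We ask how far additional strategies can enlarge the efficient phase. In the direction of $f$, there is no barrier short of $1$: with many strategies and a strong common bias, an arbitrarily small fraction of fundamentalists can keep the market efficient. Both types of agent have the same strategy distribution, learning rate and initial scores, and the scores move by amounts comparable to the bias. In the direction of $\alpha$, there is a barrier. For the pure minority game, replica theory gives a critical $\alpha$ that grows linearly in $S$ [4]. For any $f>0$ we prove that it is at most $2\ln S/f$, whatever the initial condition. This bound is asymptotically sharp when $S$ is large and $f$ is small.

The closest earlier work, besides [1], treats the pure minority game with arbitrary $S$ [4, 5], the many stationary states of the pure majority game [6], and minority players with mixed learning rules [7]. These studies use non-rigorous methods of statistical mechanics. The mechanism behind our example is also known: an agent who ignores her market impact misjudges the strategy she is using [4], so that trend-followers can lock into it [1, 6]. Recent rigorous formulas for the Hopfield model [8] concern equilibrium free energies, and do not identify the state selected by learning. To our knowledge, the three boundaries obtained here are new.

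Section 2 defines the model and states the results. Section 3 solves the static problem, and Section 4 treats the dynamics. Section 5 lists what remains open. Two technical lemmas are proved in the Appendix.

## 2. Definitions and outline of the results

There are $N$ agents and $P=\alpha N$ patterns. Agent $i$ holds strategies $a_{i1},\dots,a_{iS}\in\{-1,1\}^P$, whose entries are independent uniform signs. A set $\mathcal N_+$ of $fN$ trend-followers has $\epsilon_i=1$. The set $\mathcal N_-$ of the remaining $\bar fN$ agents, where $\bar f=1-f$, has $\epsilon_i=-1$. These sets do not depend on the strategies, and $0<f<1$ throughout. We ignore integer parts, since all estimates have room for rounding. "With high probability" (w.h.p.) refers to the strategies, as $N\to\infty$ with $S,f,\alpha$ fixed.

At time $n$, agent $i$ picks a strategy $s_i(n)$ of largest score $p_{ig}(n)$. Ties are broken in any way, before the next pattern is drawn. The excess demand and the score update are
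$$
A^\mu(n)=\frac1{\sqrt N}\sum_i a^\mu_{is_i(n)},\qquad 
p_{ig}(n+1)=p_{ig}(n)+\frac{\epsilon_i}{P}\,a_{ig}\cdot\Delta(n).
$$
In the *on-line* game, $\Delta^\mu(n)=P\,\delta_{\mu,\mu(n)}A^\mu(n)$, where the patterns $\mu(n)$ are independent and uniform. In the *batch* game [9], $\Delta(n)=A(n)$. Changing the normalization of the step only changes the unit of the scores. The predictability over $T$ rounds is
$$
H_T=\frac1P\Big|\frac1T\sum_{n<T}\Delta(n)\Big|^2 .
$$
The static quantity of [1] is
$$
H_*=\max_{(\pi_i)_{i\in\mathcal N_+}}\ \min_{(\pi_i)_{i\in\mathcal N_-}}\ \frac1{NP}\Big|\sum_{i,g}\pi_{ig}a_{ig}\Big|^2 ,
$$
where each $\pi_i$ is a probability vector on $\{1,\dots,S\}$. We always write $\alpha=2\rho\ln S$.

**Theorem 1 (statics).** *Fix $f$, $\rho>0$ and $\varepsilon>0$. Let $\zeta>1$ solve $\zeta-1-\ln\zeta=f/\rho$. For every sufficiently large $S$, w.h.p.,*
$$
\Big|H_*-\frac1\rho\big(\sqrt{f\rho\zeta}-\bar f\big)_+^2\Big|\le\varepsilon .
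$$
*If $f\rho\zeta<\bar f^2$, then for large $S$, w.h.p., $H_*=0$ and $H_T\to0$ from every initial condition (in mean, for the on-line game).*

The quantity $f\rho\zeta=f^2/(1-(1+\ln\zeta)/\zeta)$ increases with $\rho$ from $f^2$ to infinity. The static efficient phase is therefore an interval $\rho<\rho_s(f)$, which is nonempty exactly when $f<1/2$.

Our main result concerns the *biased start*
$$
p_{ig}(0)=B\,\delta_{g1}\qquad\text{for all agents } i .
$$

**Theorem 2 (biased start).** *Fix $f$ and a positive $\rho\ne\rho_b(f):=\bar f^2/f$. There is $c_0>0$ such that, for every sufficiently large $S$, w.h.p. the strategies have the following properties.*

*(a) In the batch game, for all sufficiently large $B$ (depending on the strategies, hence on $N$),*
$$
\lim_{T\to\infty}H_T=0\quad\text{if }\rho<\rho_b,\qquad\quad \liminf_{T\to\infty}H_T\ge c_0\quad\text{if }\rho>\rho_b .
$$

*(b) In the on-line game, keep the strategies fixed and let $B,T\to\infty$ with $T/B\to\infty$ and $(\ln T)/B\to0$. If $\rho<\rho_b$, then $H_T\to0$ in probability. If $\rho>\rho_b$, then $\mathbb P(H_T\ge c_0)\to1$.*

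**Theorem 3 (all initial conditions).** *Let $S\ge2$ be arbitrary and let $\rho>\rho_u(f):=1/\ln(1/\bar f)$. There is $c>0$ such that, w.h.p., $\liminf_T H_T\ge c$ for all initial scores, in the batch game and almost surely in the on-line game. The initial scores may depend on the strategies. The fundamentalists may choose among their strategies by any rule, provided they choose before $\mu(n)$ is drawn.*

One has $\rho_s<\rho_b<\rho_u<1/f$. At $f=1/2$ the three boundaries are $0$, $1/2$ and $1/\ln2$. Between $\rho_s$ and $\rho_b$, the biased start gives an efficient market although $H_*$ is bounded away from zero. As $f\to0$, all three boundaries are asymptotic to $1/f$, because $\zeta\to1$ when $f/\rho\to0$.

For the proofs, put $\ell=\sqrt{2\ln S}$ and $x_{ig}=a_{ig}/\ell$, so that $P=\rho N\ell^2$. For a profile $s=(s_i)$, let
$$
V(s)=\frac1N\sum_{i\in\mathcal N_+}x_{is_i},\qquad W(s)=-\frac1N\sum_{i\in\mathcal N_-}x_{is_i},\qquad D(s)=V(s)-W(s).
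$$
The vector $\tilde D(n)=\Delta(n)/(\ell\sqrt N)$ equals $D(s(n))$ in the batch game, and has this conditional mean on-line. With $U_n=\sum_{k<n}\tilde D(k)$ and $\eta_1=\ell^2\sqrt N/P$,
$$
p_{ig}(n)=p_{ig}(0)+\epsilon_i\eta_1\,x_{ig}\cdot U_n,\qquad H_T=\frac{|U_T|^2}{\rho T^2}.\tag{1}
$$
Let $\mathcal Z$ be the convex hull of the vectors $W(s)$, and let $h_{\mathcal Z}(u)=\max_sW(s)\cdot u$ be its support function. Distance to a convex set is convex, so
$$
H_*=\rho^{-1}\max_s\operatorname{dist}(V(s),\mathcal Z)^2.\tag{2}
$$

Unless stated otherwise, $C$ and $c$ are positive constants independent of $N$ and $S$. We write $o(1)$ for an error whose bound is independent of $N$ and vanishes as $S\to\infty$, and $o_N(1)$ for one that vanishes as $N\to\infty$. Finally, $\hat u=u/|u|$.

## 3. Statics

We begin with a standard estimate. Suppose a random vector $Y\in\mathbb R^d$ satisfies $\mathbb Ee^{\lambda\cdot Y}\le e^{\sigma^2|\lambda|^2/2}$ for all $\lambda$. Linearizing the square with an auxiliary Gaussian vector gives, for $0\le\theta\sigma^2<1$,
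$$
\mathbb E\,e^{\theta|y+Y|^2/2}\le(1-\theta\sigma^2)^{-d/2}\exp\frac{\theta|y|^2}{2(1-\theta\sigma^2)} .\tag{3}
$$
Put $M^2=|y|^2+d\sigma^2$. The right side is at most $\exp\big(\theta M^2/(2(1-\theta\sigma^2))\big)$. Choosing $1-\theta\sigma^2=M/(M+r)$ yields
$$
\mathbb P(|y+Y|\ge M+r)\le e^{-r^2/2\sigma^2}.\tag{4}
$$

**Lemma 1.** *Let $S\ge2$. For each set $I$ of agents, let $y_I$ be a vector determined by the first strategies $(a_{i1})_i$, and write $m=|I|/N$. W.h.p., for all $I$,*
$$
\Big|\frac1N\sum_{i\in I}x_{ig_i}\Big|\le\sqrt{m\rho}+m+\frac2{\ell^2}\qquad\text{for all choices of }g_i,\tag{5}
$$
$$
\Big|y_I+\frac1N\sum_{i\in I}x_{ig_i}\Big|\le\sqrt{|y_I|^2+m\rho}+m+\frac2{\ell^2}\qquad\text{for all choices of }g_i\ge2.\tag{6}
$$

*Proof.* Apply (4) with $\sigma^2=m/(N\ell^2)$ and $r=m+2/\ell^2$, conditioning on the first strategies for (6). Each failure has probability at most $S^{-|I|}e^{-2N}$. Sum over the choices of $g_i$ and the $2^N$ sets. ∎

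In particular, $|V|,|W|,|D|\le K:=\sqrt\rho+3$ for all profiles.

Next we describe the demands that fundamentalists can cancel. Let
$$
j(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}
$$
for $|t|\le1$, and $j(t)=\infty$ otherwise. Put $J(y)=2\ell^{-2}\sum_\mu j(\ell y^\mu)$ and $\mathcal C=\{y:J(y)\le1\}$. The series gives
$$
|y|^2\le J(y),\qquad J(ty)\le t^2J(y)\quad(0<t\le1),\tag{7}
$$
$$
J(y)\le|y|^2(1+\ell^2\|y\|_\infty^2)\qquad\text{if }\ell\|y\|_\infty\le1.\tag{8}
$$

**Lemma 2.** *Fix $0<\kappa<\bar f$. For large $S$, w.h.p., $\kappa\,\mathcal C\subset\mathcal Z$.*

The proof is in the Appendix. The lemma is a version, for Minkowski sums, of the description of random $\pm1$ polytopes by Dyer, Füredi and McDiarmid [10].

We now prove Theorem 1. Put $n_+=fN$, $\theta=1-1/\zeta$ and $v_*=\sqrt{f\rho\zeta}$. Then $v_*>f$, and the definition of $\zeta$ reads
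$$
n_+\ln S=\tfrac P2(\zeta-1-\ln\zeta).\tag{9}
$$

*Upper bound.* Fix $s$. The numbers $\ell V^\mu/f$ are independent averages of $n_+$ signs. Each variable $X_\mu=2n_+j(\ell V^\mu/f)$ converges in law to a squared standard Gaussian, and Chernoff's bound gives $\mathbb P(X_\mu\ge t)\le2e^{-t/2}$. Hence $\mathbb Ee^{\theta X_\mu/2}\to\sqrt\zeta$. By (9), for $\delta>0$,
$$
\mathbb P\Big(\frac1P\sum_\mu X_\mu\ge\zeta+\delta\Big)\le S^{-n_+}e^{-P(\theta\delta/2-o_N(1))}.
$$
Also $f^2J(V/f)=f\rho P^{-1}\sum_\mu X_\mu$. So for any $v'>v_*$, w.h.p. all profiles satisfy $f^2J(V/f)\le v'^2$. By (7), $V\in v'\mathcal C$ and $|V|\le v'$. Lemma 2 gives $\min(1,\kappa/v')V\in\mathcal Z$, and therefore
$$
\operatorname{dist}(V,\mathcal Z)\le(v'-\kappa)_+ .
$$
By (2), this proves the upper bound, and gives $H_*=0$ when $v_*<\bar f$.

Suppose $H_*=0$, so that every $V(s)$ lies in $\mathcal Z$. By (1), $W(s(n))\cdot U_n\ge h_{\mathcal Z}(U_n)-C'$, where $C'$ depends on the initial scores but not on $n$. Thus $D(s(n))\cdot U_n\le C'$. It follows that $\mathbb E|U_T|^2=O(T)$ and $\mathbb EH_T\to0$.

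*Lower bound.* We show that the first-moment bound is attained, as in the random energy model [11]. Following Frieze [12], we combine a rough second-moment estimate with concentration. In this step, profiles refer to trend-followers only.

For $I\subset\mathcal N_+$, put $q=|I|/n_+$, $\zeta_q=1+q(\zeta-1)$ and
$$
R_I(s)=n_+^{-1/2}\sum_{i\in I}a_{is_i},\qquad R=R_{\mathcal N_+}.
$$
Then $|V|^2=f\rho|R|^2/P$. Fix $0<\delta<1$, and call $s$ *typical* if $\big||R_I(s)|^2/P-q\zeta_q\big|\le\delta$ for every $I$.

Tilt the law of the strategies by $e^{\theta|R(s)|^2/2}$. Different patterns remain independent. By the central limit theorem and (3), the normalizing factor per pattern tends to $\sqrt\zeta$, and the tilted mean of $(R^\mu)^2$ tends to $\zeta$. By exchangeability of the agents, the tilted mean of $(R_I^\mu)^2$ is $q\zeta_q+o_N(1)$, uniformly in $I$. Hölder's inequality and (3) give these squares a uniformly bounded exponential moment.

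By Bernstein's inequality, $s$ fails to be typical with tilted probability at most $2^{n_++1}e^{-cP}$, where $c=c(\delta,\zeta)$. This tends to zero once $S$ is large. Hence
$$
\Sigma=\sum_{s\text{ typical}}e^{\theta|R(s)|^2/2}\qquad\text{has}\qquad\mathbb E\Sigma=S^{n_+}\zeta^{P/2}e^{Po_N(1)}.
$$

Suppose $s$ is typical and $s'$ agrees with it exactly on $I$. Condition on the strategies used in $s$. Since $1-\theta(1-q)=\zeta_q/\zeta$, inequality (3) bounds the conditional mean of $e^{\theta|R(s')|^2/2}$ by
$$
\zeta^{P/2}\exp\Big(\frac P2(\zeta_q-1-\ln\zeta_q+\zeta\delta)\Big)\le\zeta^{P/2}S^{|I|}e^{P\zeta\delta/2}.
$$
The last step uses (9) and the convexity of $t-1-\ln t$. There are at most $S^{n_+-|I|}$ such $s'$ for each $I$, so
$$
\mathbb E\Sigma^2\le\mathbb E\Sigma\cdot2^{n_+}S^{n_+}\zeta^{P/2}e^{P\zeta\delta/2}.
$$
For large $S$ and $N$, this gives $\mathbb P(\Sigma>0)\ge e^{-P\zeta\delta}$. On that event, $F:=\max_s|R(s)|\ge\sqrt{P(\zeta-\delta)}$.

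Talagrand's inequality [13] states that a convex 1-Lipschitz function of independent signs deviates from its median by $t$ or more with probability at most $4e^{-t^2/16}$. It applies to $F$. Use it with $t=5\sqrt{P\zeta\delta}$, first to bound the median and then to bound $F$. We obtain, w.h.p.,
$$
F\ge\sqrt P\big(\sqrt{\zeta-\delta}-10\sqrt{\zeta\delta}\big).
$$
Since $\delta$ is arbitrary, $\max_s|V(s)|\ge v_*-o(1)$.

The maximizing $V$ is independent of the fundamentalists' strategies. For a fixed unit vector $e$, the sub-Gaussian maximal inequality gives $\mathbb E\max_g(-x_{ig}\cdot e)\le1$. Chebyshev's inequality then gives $h_{\mathcal Z}(\hat V)\le\bar f+o_N(1)$ w.h.p. Thus
$$
\operatorname{dist}(V,\mathcal Z)\ge|V|-h_{\mathcal Z}(\hat V)\ge v_*-\bar f-o(1),
$$
which completes the proof of Theorem 1. ∎

## 4. Dynamics

We write the dynamics as ascent of a potential, and show that its early part follows a flow in a plane. For $\rho<\rho_b$, this flow leads into a potential well that the game cannot leave. Theorem 3 is proved separately at the end of the section.

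### The potential

For the biased start, put $\eta=\eta_1/B$ and $u_n=\eta U_n$. By (1), $p_{ig}(n)/B=\delta_{g1}+\epsilon_ix_{ig}\cdot u_n$. A large bias is thus the same as a small time step $\eta$. For $b\ge0$, define
$$
h_\pm(u,b)=\frac1N\sum_{i\in\mathcal N_\pm}\max_g\,(b\,\delta_{g1}\pm x_{ig}\cdot u),\qquad\Phi=h_+-h_- .
$$
We omit $b$ when $b=1$. Other values are needed only in the Appendix.

A profile is *active* at $(u,b)$ if it attains all these maxima. Let $\mathcal D(u,b)$ be the convex hull of the vectors $D(s)$ over active profiles. For active $s$,
$$
\Phi=\frac bN\sum_i\epsilon_i\delta_{s_i1}+D(s)\cdot u.\tag{10}
$$
So $\Phi$ is $K$-Lipschitz in $u$, and
$$
d\cdot\hat u\ge\Lambda(u,b):=\frac{\Phi(u,b)-bf}{|u|}\qquad\text{for all }d\in\mathcal D(u,b).\tag{11}
$$
We set $\Lambda(0)=-\infty$.

Call a path $u(\tau)$ an *$\omega$-solution* if there is a measurable $d(\tau)\in\mathcal D(u(\tau),b)$ with
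$$
\Big|u(\tau')-u(\tau)-\int_\tau^{\tau'}d\,\Big|\le\omega\qquad\text{whenever }0\le\tau'-\tau\le1 .
$$
A $0$-solution is called a *flow*.

Fix the strategies and $\omega>0$, and consider the path $u(\tau)=u_{\lfloor\tau/\eta\rfloor}$. In the batch game it is an $\omega$-solution on $[0,\infty)$ for all large $B$. On-line, Azuma's inequality shows that it is an $\omega$-solution on $[0,\eta T]$ except with probability at most $C'T^2e^{-c'B}$. Here $C',c'$ depend on the strategies and on $\omega$. This probability vanishes in the limit of Theorem 2(b).

The next lemma follows the usual scheme for small-step approximations of differential inclusions [14, 15]. It is proved in the Appendix.

**Lemma 3.** *Fix the strategies.*

*(i) Consider $\omega_k$-solutions on a fixed compact interval, with $\omega_k\to0$, bounded starting points and bounded parameters $b_k$. A subsequence converges uniformly to a flow whose parameter is the limit of the $b_k$.*

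*(ii) Let $c_1<c_2$ and let $\mathcal K$ be bounded. For small $\omega$, no $\omega$-solution with $b=1$ goes from $\Phi\ge c_2$ to $\Phi\le c_1$ while staying in $\mathcal K$.*

*(iii) Let $0<c_1<c_2$. For small $\omega$, no $\omega$-solution with $b=1$ goes from $\Lambda\ge c_2$ to $\Lambda\le c_1$.*

### A planar flow

In $\mathbb R^2$, let $v^0=(\sqrt{f\rho},0)$ and $w^0=(0,\sqrt{\bar f\rho})$, and define
$$
k(z)=\max\{\bar f-w^0\cdot z,\ \bar f|z|\},\qquad\varphi(z)=v^0\cdot z-k(z).
$$
The function $\varphi$ is concave and Lipschitz. Its gradient flow from $z(0)=0$ therefore exists for all times, and $\varphi(z(\tau))$ increases to $\sup\varphi$ [16]. For almost every $\tau$,
$$
\dot z=v^0-W^0,\qquad W^0=-\pi w^0+(1-\pi)\bar f\hat z,\qquad k(z)=\pi\bar f+W^0\cdot z,\tag{12}
$$
with $\pi=\pi(\tau)\in[0,1]$. We have $\pi=1$ where the first term of $k$ is the larger, in particular near $0$, and $\pi=0$ where the second is the larger.

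One may think of $\pi$ as the frequency with which fundamentalists use their first strategy. The lead of a trend-follower's first strategy over her other strategies will be
$$
\gamma(z)=1+v^0\cdot z/f-|z|.
$$
The middle term is her own market impact.

Write $z=(z_1,z_2)$. Where $z_2<0$ we have $\dot z_2\ge0$, so $z_2\ge0$ always. Near any point with $z_1\le0$ we have $\dot z_1\ge|v^0|/2$, so $z_1>0$ for $\tau>0$. Consequently,
$$
\gamma(z(\tau))>0\quad\text{if }|z(\tau)|\le1,\qquad\quad\frac{d|z|}{d\tau}=v^0\cdot\hat z-\bar f=\frac{\varphi(z)}{|z|}\quad\text{if }|z|>1.\tag{13}
$$

*Suppose $\rho<\rho_b$, that is, $|v^0|<\bar f$.* By (13), $z$ stays in the unit disc and $\gamma$ stays positive. Put
$$
r(\pi)=|v^0+\pi w^0|=\sqrt{\rho(f+\bar f\pi^2)},
$$
and let $\pi_*\in(0,1)$ solve $r(\pi_*)=\bar f(1-\pi_*)$. For all $z$,
$$
\varphi(z)\le-\bar f\pi_*+(v^0+\pi_*w^0)\cdot z-\bar f(1-\pi_*)|z|\le-\bar f\pi_* .
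$$
Equality holds on the ray through $v^0+\pi_*w^0$, at the point where the two terms of $k$ agree. Hence
$$
\varphi(z(\tau))\uparrow-\bar f\pi_* .\tag{14}
$$

*Suppose $\rho>\rho_b$.* Now $\sup\varphi=\infty$, so $z$ leaves the unit disc. By continuity, $\gamma$ remains positive for a short time after the first exit. During that time there is a moment when $|z|>1$ and $d|z|/d\tau>0$. By (13), there is therefore a time $\tau_*$ with
$$
\gamma(z(\tau))>0\ \text{ on }[0,\tau_*],\qquad\varphi(z(\tau_*))>0.\tag{15}
$$

### The game follows the planar flow

Let $v=N^{-1}\sum_{\mathcal N_+}x_{i1}$ and $w=N^{-1}\sum_{\mathcal N_-}x_{i1}$. The Bai–Yin theorem [17] states that the extreme singular values of an $n\times p$ matrix of independent signs, with $n/p\to y\in(0,1)$, are asymptotic to $\sqrt p\,(1\pm\sqrt y)$. Since $\alpha\to\infty$ with $S$, the matrix $\Gamma_{ij}=x_{i1}\cdot x_{j1}/N$ satisfies, w.h.p.,
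$$
\|\Gamma-\rho\,\mathrm{Id}\|=o(1).\tag{16}
$$
We may thus identify the plane spanned by $v$ and $w$ isometrically with $\mathbb R^2$, so that $|v-v^0|+|w-w^0|=o(1)$.

**Lemma 4.** *Fix $\tau_*$ such that $\gamma(z(\tau))>0$ on $[0,\tau_*]$. W.h.p., the following hold on this interval, with constants depending on $\tau_*$.*

*(i) Every flow with $u(0)=0$ satisfies $|u(\tau)-z(\tau)|=o(1)$.*

*(ii) $\Phi(z(\tau))\ge f+\varphi(z(\tau))-o(1)$.*

*(iii) Let $|u-z(\tau)|\le1$, and suppose $mN$ trend-followers have $s_i\ne1$ in a profile active at $u$. Then $m\le C|u-z(\tau)|^2+o(1)$.*

*Proof.* We first establish three estimates, uniformly for $z$ in a bounded part of the plane.

Write $z=c_+v+c_-w$. Then $x_{i1}\cdot z=(\Gamma c)_i$, where the vector $c$ equals $c_\pm$ on $\mathcal N_\pm$. Also $\rho c_+=v^0\cdot z/f+o(1)$ and $\rho c_-=w^0\cdot z/\bar f+o(1)$. By (16),
$$
\frac1N\sum_{\mathcal N_+}\Big|x_{i1}\cdot z-\frac{v^0\cdot z}f\Big|+\frac1N\sum_{\mathcal N_-}\Big|x_{i1}\cdot z-\frac{w^0\cdot z}{\bar f}\Big|=o(1).\tag{17}
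$$

Let $\Pi$ be the projection onto the plane. It is independent of the strategies with $g\ge2$. By (3) in dimension two, for every $0<\theta<1$,
$$
\mathbb P\big(\max_{g\ge2}|\Pi x_{ig}|>t\big)\le(1-\theta)^{-1}S^{1-\theta t^2}.
$$
So $(\max_{g\ge2}|\Pi x_{ig}|-1)_+$ has mean $o(1)$. Chebyshev's inequality, conditionally on the first strategies, gives
$$
\frac1N\sum_i\big(\max_{g\ge2}|x_{ig}\cdot z|-|z|\big)_+=o(1).\tag{18}
$$

Hoeffding's inequality gives
$$
\ell\|v\|_\infty+\ell\|w\|_\infty\le C\sqrt{(\ln N)/N}.\tag{19}
$$
By (8) and Lemma 2, it follows that $\mathcal Z$ contains the disc of radius $\bar f-o(1)$ in the plane.

Estimates (17) and (18) give $h_-(z)\le k(z)+o(1)$. Since $h_+(z)\ge f+v\cdot z$, this proves (ii).

Now let $z=z(\tau)$, let $|u-z|\le1$, and let $s$ be active at $u$. For the fundamentalists we have
$$
h_-(u)\ge\bar f-w\cdot u,\qquad h_-(u)\ge h_{\mathcal Z}(u).\tag{20}
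$$
Average these with weights $\pi$ and $1-\pi$, and use the disc inside $\mathcal Z$. This gives $h_-(u)\ge\pi\bar f+W^0\cdot u-o(1)$. As $W(s)$ is a subgradient of $h_-$ at $u$, (12) yields
$$
W(s)\cdot(u-z)\ge h_-(u)-h_-(z)\ge W^0\cdot(u-z)-o(1).\tag{21}
$$

For the trend-followers, put $G=V(s)-v$. Each agent with $s_i\neq1$ has $(x_{is_i}-x_{i1})\cdot u\ge1$, so $G\cdot u\ge m$. By (17) and (18), $G\cdot z\le m(1-\gamma(z))+o(1)$. By (5), $|G|\le C\sqrt m+o(1)$. Therefore
$$
\gamma(z)\,m\le G\cdot(u-z)+o(1)\le C\sqrt m\,|u-z|+o(1).
$$
Since $\gamma$ has a positive minimum on the time interval, this proves (iii). It also gives $G\cdot(u-z)\le C|u-z|^2+o(1)$. Combining this with (21), we get, for almost every $\tau$,
$$
(D(s)-\dot z)\cdot(u-z)\le C|u-z|^2+o(1).
$$
The same bound holds for all elements of $\mathcal D(u)$. Grönwall's inequality gives (i). ∎

### A barrier

Lemma 4 controls only bounded intervals of $\tau$. To pass to all times, we show that no group of trend-followers of a certain small size can leave their first strategies without lowering the potential.

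**Lemma 5.** *Let $\rho<\rho_b$ and put $\Phi_*=f-\bar f\pi_*$. There are $m_0\in(0,f)$ and $\beta,c>0$, depending only on $f$ and $\rho$, with the following property for large $S$, w.h.p. If a profile with $mN\le m_0N$ trend-followers away from their first strategy is active at $u$, then*
$$
\Phi(u)\le\Phi_*-\beta+(m_0-m)-c\,h_{\mathcal Z}(u).\tag{22}
$$

*Proof.* Since $r'(\pi_*)>0$, we can choose $\lambda$ with
$$
\frac1{\bar f+r'(\pi_*)}<\lambda<\frac1{\bar f}.
$$
For small $m_0$, put $\pi_0=\pi_*-\lambda m_0\in(0,1)$ and $\beta=(1-\lambda\bar f)m_0>0$.

Let $I$ be the set of trend-followers with $s_i\neq1$, and let $y=V(s)+\pi_0w$. Apply (6) with
$$
y_I=v+\pi_0w-\frac1N\sum_{i\in I}x_{i1}.
$$
By (16), $|y_I|^2=r(\pi_0)^2-m\rho+o(1)$. Together with (19), this gives
$$
|y|\le r(\pi_0)+m_0+o(1),\qquad\ell\|y\|_\infty\le2m_0+o(1).
$$
Expanding in $m_0$,
$$
\frac{r(\pi_0)+m_0}{\bar f(1-\pi_0)}=1-\frac{\lambda(\bar f+r'(\pi_*))-1}{r(\pi_*)}\,m_0+O(m_0^2).
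$$
The linear term is strictly negative, while the correction in (8) is quadratic in $m_0$. Fix $m_0$ small enough, and then take $S$ large. We obtain
$$
\frac{(1+m_0^2)^2}{\bar f(1-\pi_0)}\,y\in\mathcal C .
$$
Lemma 2 with $\kappa=\bar f/(1+m_0^2)$ gives $(1+m_0^2)y\in(1-\pi_0)\mathcal Z$.

Finally, $h_+(u)=f-m+V(s)\cdot u$. Averaging (20) with weights $\pi_0$ and $1-\pi_0$, we find
$$
\Phi(u)\le f-m-\bar f\pi_0+y\cdot u-(1-\pi_0)h_{\mathcal Z}(u)\le f-m-\bar f\pi_0-\frac{(1-\pi_0)m_0^2}{1+m_0^2}\,h_{\mathcal Z}(u).
$$
This is (22). ∎

### Proof of Theorem 2

We choose $\tau_*$ first, then $S$, then strategies satisfying the lemmas, and finally $\omega$. We work on the event that the trajectory is an $\omega$-solution. By Lemmas 3(i) and 4(i), it is within $o(1)$ of $z(\tau_*)$ at time $\tau_*$ when $\omega$ is small.

*The case $\rho<\rho_b$.* Let $\mathcal O$ be the open set of points where every active profile has fewer than $m_0N$ trend-followers away from their first strategy. At a boundary point of $\mathcal O$, one active profile has fewer than $m_0N$ such agents and another has at least $m_0N$. Changing one agent at a time gives an active profile with exactly $m_0N$. By (22),
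$$
\Phi\le\Phi_*-\beta\qquad\text{on }\partial\mathcal O .
$$
Moreover, $\mathcal Z$ contains a neighbourhood of the origin by Lemma 2. So (22) also shows that
$$
\mathcal K=\{u\in\mathcal O:\Phi(u)>\Phi_*-3\beta/4\}
$$
is bounded.

By (14), choose $\tau_*$ with $f+\varphi(z(\tau_*))>\Phi_*-\beta/8$. Lemma 4 places the trajectory at time $\tau_*$ in $\mathcal O$, with $\Phi\ge\Phi_*-\beta/4$.

Suppose there is a first later step with $\Phi\le\Phi_*-\beta/2$. Each step has length at most $\omega$. Up to and including that step, the polygonal trajectory therefore has $\Phi>\Phi_*-3\beta/4$. It cannot cross $\partial\mathcal O$, so it stays in $\mathcal K$. This contradicts Lemma 3(ii).

No such step occurs, and by the same argument $u_n$ remains in $\mathcal K$. By (1), $H_T=|u_T|^2/(\rho\eta^2T^2)\to0$ as $\eta T\to\infty$.

*The case $\rho>\rho_b$.* Choose $\tau_*$ as in (15), and put $3c_1=\varphi(z(\tau_*))/|z(\tau_*)|$. By Lemma 4, the trajectory has $\Lambda\ge2c_1$ at time $\tau_*$. By Lemma 3(iii), it has $\Lambda>c_1$ from then on. We have
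$$
|U_{n+1}|\ge|U_n|+\hat U_n\cdot\tilde D(n),
$$
and (11) gives $\hat U_n\cdot D(s(n))>c_1$ for $n\ge\tau_*/\eta$.

Summing gives $|U_T|\ge c_1(T-\lceil\tau_*/\eta\rceil)$ in the batch game. On-line there is an additional martingale term, which is $O(\sqrt T)$ in probability, uniformly in $B$. In both cases the claim follows with $c_0=c_1^2/(2\rho)$. ∎

### Proof of Theorem 3

Here $S\ge2$ is arbitrary. Fix a profile and put $\theta=N\ell^2/\bar f$. Since $W$ is independent of $V$,
$$
\mathbb E\,e^{-\theta V\cdot D}=\mathbb E\,e^{-\theta|V|^2+\theta V\cdot W}\le\mathbb E\,e^{-\theta|V|^2/2}=(\bar f+o_N(1))^{P/2}.
$$
The last equality is the central limit theorem in each coordinate, where $\theta\,\mathbb E(V^\mu)^2=f/\bar f$. Choose
$$
0<c_1<\tfrac{\bar f}2\big(\rho\ln(1/\bar f)-1\big).
$$
The probability that some profile has $V\cdot D\le c_1$ is at most $S^Ne^{\theta c_1}(\bar f+o_N(1))^{P/2}$, which tends to zero. Thus, w.h.p., the trend-followers earn a positive total payoff in every profile.

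We finish with the standard comparison between realized payoff and best score in fictitious play. Let $Q(n)=N^{-1}\sum_{\mathcal N_+}\max_gp_{ig}(n)$. Each trend-follower uses a strategy of largest score, so (1) gives
$$
\eta_1\sum_{n<T}V(s(n))\cdot\tilde D(n)\le Q(T)-Q(0)\le\eta_1K|U_T| .
$$
The summands are bounded and have conditional mean at least $c_1$. The strong law for martingales gives $\liminf|U_T|/T\ge c_1/K$; in the batch game this is immediate. Hence $\liminf H_T\ge c_1^2/(\rho K^2)$. The fundamentalists' rule of choice was not used. ∎

## 5. Summary and outlook

With many strategies, the max-min principle and the learning dynamics give different phase diagrams. The static efficient phase ends at $f=1/2$. From a strong common bias, the boundary is instead $\alpha\sim2(1-f)^2\ln S/f$, for every $0<f<1$. Market impact releases fundamentalists from their initial strategy while holding trend-followers to theirs, and the fundamentalists then cancel an almost fixed demand. No initial condition extends efficiency beyond $\alpha=2\ln S/\ln(1/(1-f))$.

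These results have two limitations. First, we have not estimated the required $S$, which may be very large. They therefore do not conflict with the two-strategy simulations of [1], and the smallest $S$ that permits efficiency at $f>1/2$ from a common bias is unknown. Second, the bias in Theorem 2 is chosen after $N$, and the on-line statement covers only times subexponential in the bias. We do not know whether on-line noise eventually drives the game over the barrier. It also remains to locate the boundary for the best initial condition, which for the batch game with large $S$ lies between $\rho_b$ and $\rho_u$.

## Appendix: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Fix a small $\delta>0$, let $L=(1-\delta)\ln S$, and define the norm
$$
\psi(u)=\max\Big\{t\cdot u:\sum_\mu j(t^\mu)\le L\Big\}.
$$
Since $j(t)\le t^2$ on $[-1,1]$, we have $\psi(u)\ge|u|$ once $L\ge1$. By (7), $\psi\ge(1-\delta)\ell\,h_{\mathcal C}$, where $h_{\mathcal C}$ is the support function of $\mathcal C$.

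We claim that a uniform sign vector $a$ satisfies, for large $S$ and all $u$,
$$
\mathbb P\big(a\cdot u\ge(1-\delta)\psi(u)\big)\ge S^{-1+\delta/2}.\tag{23}
$$
If $u$ has at most $L/\ln2$ nonzero coordinates, then $\psi(u)=\|u\|_1$. All their signs are matched with probability at least $e^{-L}$, which proves (23) in this case.

Otherwise the maximizer is $t^\mu=\tanh(\lambda u^\mu)$, with $\lambda>0$ determined by $\sum_\mu j(t^\mu)=L$. Let $\mathbb Q$ be the product law of signs with means $t^\mu$. Its relative entropy with respect to $\mathbb P$ is $L$, and $\mathbb E_{\mathbb Q}\,a\cdot u=\psi(u)$. Furthermore,
$$
\lambda^2\operatorname{Var}_{\mathbb Q}(a\cdot u)=\sum_\mu\frac{(\lambda u^\mu)^2}{\cosh^2(\lambda u^\mu)}\le\lambda\psi(u),\qquad\lambda\psi(u)=\sum_\mu t^\mu j'(t^\mu)\ge L .
$$
By Chebyshev's inequality, the event $E$ in (23) has $\mathbb Q(E)\ge1-1/(\delta^2L)$. The entropy inequality $\mathbb Q(E)\ln(1/\mathbb P(E))\le L+\ln2$ now gives (23).

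Take a $1/S$-net, in the norm $\psi$, of the sphere $\{\psi=1\}$, with at most $(3S)^P=e^{O(N\ln^2S)}$ points. At a net point $u$, call a fundamentalist *bad* if $\max_g(-a_{ig}\cdot u)<1-\delta$. By (23), the probability that more than $N/\ell^4$ agents are bad is at most
$$
2^N\exp(-NS^{\delta/2}/\ell^4).
$$
For large $S$, w.h.p. this happens at no net point.

By the Bai–Yin theorem, w.h.p. the matrix of first strategies has norm at most $C\ell\sqrt N$, and the matrix of all strategies has norm at most $C\sqrt{NS}$. Consider
$$
\ell\,h_{\mathcal Z}(u)=\frac1N\sum_{i\in\mathcal N_-}\max_g(-a_{ig}\cdot u).
$$
At a net point, bound each bad agent's maximum from below by its term with $g=1$. By Cauchy–Schwarz and the first norm bound, the bad agents contribute at least $-C/\ell$. By the second norm bound, moving a distance $1/S$ changes the whole expression by at most $C/\sqrt S$. Therefore
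$$
\ell\,h_{\mathcal Z}\ge\big(\bar f(1-\delta)-o(1)\big)\psi .
$$
For small $\delta$ and large $S$ this gives $h_{\mathcal Z}\ge\kappa h_{\mathcal C}$, which is the required inclusion. ∎

*Proof of Lemma 3.* Here $K$ is any positive bound on the $|D(s)|$.

(i) The integrals $\int d_k$ are $K$-Lipschitz, so a subsequence of the paths converges uniformly to a Lipschitz path. Near any point $(u,b)$ we have $\mathcal D(u',b')\subset\mathcal D(u,b)$. Hence the difference quotients of the limit at $\tau$, over short intervals, lie in the closed convex set $\mathcal D(u(\tau),b)$. The limit is a flow.

Before proving (ii) and (iii), we record a property of flows. At almost every time, each maximum in $\Phi$ has the same derivative as every term attaining it. Thus $d\Phi/d\tau=d'\cdot\dot u$ for all $d'\in\mathcal D(u,b)$. It follows that
$$
\frac{d\Phi}{d\tau}=|\dot u|^2,\tag{24}
$$
and that $\dot u$ is the point of $\mathcal D(u,b)$ nearest the origin. Only finitely many polytopes $\mathcal D(u,b)$ occur, so there are only finitely many possible speeds $|\dot u|$.

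(ii) By (10), if $0\in\mathcal D(u)$ then $\Phi(u)$ is determined by the set of active profiles. So $\Phi$ takes finitely many values at such points. Choose $c\in(c_1,c_2)$ outside these values.

Suppose descents occur with $\omega_k\to0$. Restart each at the supremum of the times during the descent at which $\Phi\ge c$. Since $|u(\tau')-u(\tau)|\le K|\tau'-\tau|+\omega_k$ on unit intervals, the initial values of $\Phi$ tend to $c$, and the remaining durations are bounded away from zero. By (i), we obtain a flow on a short interval that starts with $\Phi=c$ and keeps $\Phi\le c$. By (24) it is constant. Thus $0\in\mathcal D(u)$ at a point where $\Phi=c$, a contradiction.

(iii) Choose $c\in(c_1,c_2)$ outside the finite set of speeds. Suppose descents occur with $\omega_k\to0$, and let $\tau_k$ be the supremum of the times during the $k$th descent at which $\Lambda\ge c$. Since $\Phi(0)-f=-\bar f$, the set $\{\Lambda\ge0\}$ is at distance at least $\bar f/K$ from the origin. Hence the numbers $b_k=1/|u_k(\tau_k)|$ are bounded.

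By homogeneity, $\tau\mapsto b_ku_k(\tau_k+\tau/b_k)$ is a $(1+b_k)\omega_k$-solution with parameter $b_k$. It starts on the unit sphere and takes the same values of $\Lambda$. Near that sphere, $\Lambda$ is Lipschitz, uniformly for bounded $b$. As in (ii), we obtain a flow on a short interval that starts with $\Lambda=c$ and keeps $0<\Lambda\le c$.

By (11), $|\dot u|\ge\Lambda$. Together with (24), this gives
$$
\frac{d\Lambda}{d\tau}=\frac{|\dot u|^2-\Lambda\,\hat u\cdot\dot u}{|u|}\ge\frac{|\dot u|\,(|\dot u|-\Lambda)}{|u|}\ge0 .
$$
So $\Lambda\equiv c$ and $|\dot u|=c$ almost everywhere, contrary to the choice of $c$. ∎
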